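# Lock-In: The Exact Stability Threshold of Progress-Weighted Aggregation in Federated GRPO

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated GRPO (FGRPO) gives more weight to clients whose reward has risen above its own moving average. A client's reward also rises *because* it has more weight. We ask when this feedback can sustain itself without improving the global model. The answer is governed by one loop gain $\Gamma$, which combines the step size, heterogeneity, baseline rate and temperature. For $N$ clients and a fixed reward scale, the critical gain is exactly

$$B_N=\inf_{s>0}\Big(s+\frac{Ns}{e^s-1}\Big)=\log N+\log\log N+O(1),$$

the spinodal point of the mean-field Potts model. Below it, noiseless FGRPO with its Adam server converges at rate $O(1/T)$ on all sufficiently smooth non-concave objectives. Above it, there are arbitrarily smooth instances on which the clients capture the aggregation in turn, forever. For large $N$, FGRPO's volatility normalization shifts the threshold by at most a constant. Local analysis misses the transition, since runs started near an optimum tolerate gains up to $N$. Replacing softmax by a simplex projection raises the global threshold to $N$, which is optimal among monotone rules of the same sensitivity.

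## 1 Introduction

*Group relative policy optimization* (GRPO) [1] trains reasoning models without a critic, and several recent methods run it across data owners who cannot pool their prompts [2, 3, 4]. These methods use reward statistics to set the aggregation weights. FGRPO, due to Chen et al. [2], uses the *relative performance gain* (RPG). It subtracts from each client's reward an exponential moving average of that client's past rewards, divides by a volatility estimate, and applies a softmax.

The design treats progress as evidence that a client is useful, but progress is partly the server's own doing. A heavily weighted client pulls the model toward its task, improves, and is weighted heavily again. We call a self-sustaining state of this kind *lock-in*, and ask:

> When can RPG weights keep themselves going on the progress that they create?

Existing guarantees do not decide this. The theorem of [2] treats the weights as arbitrary bounded numbers. Its bound keeps a term proportional to the squared heterogeneity even without noise, so it cannot distinguish convergence from perpetual cycling. The analysis of Fed-GRPO [3] concerns a different rule and also ends in a neighborhood. General results on softmax feedback use the sharp Lipschitz constant $1/2$ [5, 6], which in our argument would certify only $\Gamma<2$, whatever the number of clients.

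We determine the threshold for the discrete-time algorithm, including its baseline, annealed temperature and Adam server. The paper makes three contributions.

- **An exact threshold.** We prove convergence below $B_N$ and construct perpetual lock-in above it. With adaptive volatility normalization the threshold is $B_N+O(1)$.
- **A gap between local and global stability.** Warm starts converge up to gain $N$. Nevertheless, strongly concave quadratics with a common Hessian can oscillate forever at gain $(4+o(1))\log N$.
- **An optimal repair.** A projected rule agrees with softmax to first order and has threshold exactly $N$. No monotone rule with that first-order response does better.

Sec. 2 fixes the model, Sec. 3 states the threshold theorems, and Sec. 4 gives examples. Earlier work is discussed in Sec. 5 and open questions in Sec. 6. The appendices contain the proofs.

## 2 System Model and Preliminaries

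### 2.1 Federated Learning

There are $N\ge2$ clients, and the goal is to maximize $F=\frac1N\sum_iF_i$ over $\mathbb R^d$. Client $i$ also has an expected reward $R_i(\theta)$. We allow $R_i\ne F_i$, because GRPO generally ascends a transform of the success probability [7].

In round $t$, client $i$ takes $E$ steps of size $\hat\alpha$ from $\theta_t$. It returns a displacement $\hat\alpha E\,g_{t,i}$ and a reward report $r_{t,i}$. Sampling noise and local drift are measured by

$$\zeta_t=\max_i|g_{t,i}-\nabla F_i(\theta_t)|,\qquad \xi_{t,i}=r_{t,i}-R_i(\theta_t).$$

A run is *exact* if $E=1$ and both errors vanish.

Throughout, $|\cdot|$ is the Euclidean norm and $\|a\|_T^2=\sum_{t<T}|a_t|^2$ for a sequence $a$. In $\mathbb R^N$, the uniform weight vector is $u$, the standard basis is $(e_k)$, and $P$ is the projection that subtracts the mean.

### 2.2 FGRPO

The server of [2] computes

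$$x_t=r_t-\varphi_{t-1},\qquad \varphi_t=\varphi_{t-1}+\lambda x_t,$$

$$\sigma_{t,i}=\operatorname{clip}\big(\iota\sigma_{t-1,i}+(1-\iota)|x_{t,i}|,\ \sigma_{\min},\sigma_{\max}\big),\qquad h_{t,i}=\frac{x_{t,i}}{\sigma_{t,i}+\varepsilon},$$

and sets $\omega_t=W(h_t/\tau_t)$ with $W=\operatorname{softmax}$. Here $\lambda\in(0,1]$, and $\tau_t$ is nonincreasing with limit $\tau>0$. We initialize $\varphi_{-1}=r_0$ and give all clients the same initial volatility in $[\sigma_{\min},\sigma_{\max}]$.

Let $p_t=\sum_i\omega_{t,i}g_{t,i}$. After rescaling the moments, the Adam update with rate $\alpha$ and stabilizer $\varepsilon_A$ reads, coordinatewise,

$$m_t=\beta_1m_{t-1}+(1-\beta_1)p_t,\qquad b_t^2=\beta_2b_{t-1}^2+(1-\beta_2)\Big(\frac{\hat\alpha Ep_t}{\varepsilon_A}\Big)^2,$$

$$w_t:=\theta_{t+1}-\theta_t=\frac{\eta\,m_t}{1+b_t},\qquad \eta=\frac{\alpha\hat\alpha E}{\varepsilon_A},$$

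with $b_t\ge0$ and $m_{-1}=b_{-1}=0$. Thus $\eta$ is Adam's largest effective step size. We take $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and $\beta_1^4\le\beta_2$, which the usual choices satisfy.

Put $\bar\sigma=\sigma_{\max}+\varepsilon$. The scale is *fixed* if $\sigma_{\min}=\sigma_{\max}$; the case $\iota=1$ reduces to this. For a fixed scale we set $M=0$ and $\Lambda=1$. Otherwise the scale is *adaptive*, and we set

$$M=\frac1{\tau(1-\iota)},\qquad \Lambda=\frac{\bar\sigma}{\sigma_{\min}+\varepsilon}\cdot\frac{2-\iota}{1-\iota}.$$

## 3 The Lock-In Threshold

### 3.1 Overview

Let $\kappa$ and $\kappa_R$ bound the heterogeneity of the objectives and rewards, as in Assumption 3.2 below. Define the *loop gain* and the softmax response by

$$\Gamma=\frac{\eta N\kappa\kappa_R}{\lambda\tau\bar\sigma},\qquad q(s)=\frac{e^s-1}{e^s+N-1}.$$

The following heuristic motivates the theorems. Suppose that $F$ is flat along a line on which one client gains at the others' expense. If that client's logit leads by $s$, its excess weight is proportional to $q(s)$. The resulting motion sustains a lead of up to $\Gamma q(s)$. Lock-in should therefore become possible when $\Gamma$ exceeds

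$$B_N=\inf_{s>0}\frac{s}{q(s)}.$$

The equation $s=\Gamma q(s)$ is the mean-field equation of the $N$-state Potts model, and $B_N$ is the coupling at which its ordered states first appear [8, 9].

| $N$ | 2 | 3 | 5 | 10 | 100 | 1000 |
|---|---|---|---|---|---|---|
| $B_N$ (rounded) | 2 | 2.75 | 3.56 | 4.56 | 7.46 | 10.11 |

The heuristic leaves two things to prove. No pattern involving many clients, momentum or changing gradients may sustain itself at a smaller gain. Also, bounded rewards must eventually end any one client's progress, so failure requires passing the lead from client to client.

### 3.2 Algorithm Design

Alongside softmax we study *projected RPG*, which uses

$$W(z)=\Pi(u+Pz/N),$$

where $\Pi$ is the Euclidean projection onto the probability simplex. This is sparsemax [10] applied to $z/N$. Near zero it equals $u+Pz/N$, the linearization of softmax. The clients and the messages are unchanged.

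Call a simplex-valued rule $W$ *monotone* if it commutes with permutations, ignores a common shift of the logits, and has $W_i$ nonincreasing in $z_j$ for $j\ne i$. Softmax is monotone. So is the projected rule, because it has the form $W_i(z)=(z_i/N-a(z))_+$ with $a$ nondecreasing in each coordinate. Define $q_W$ by

$$W_1(se_1)=\tfrac1N+\big(1-\tfrac1N\big)q_W(s).$$

For softmax, $q_W=q$.

### 3.3 Convergence Analysis

**Assumption 3.1 (Smoothness).** Every $\nabla F_i$ is $L$-Lipschitz, and $F^*=\sup F<\infty$.

**Assumption 3.2 (Bounded Heterogeneity).** The rewards are $C^1$. With $\bar R=\frac1N\sum_iR_i$, at every point,

$$\frac1N\sum_i|\nabla F_i-\nabla F|^2\le\kappa^2,\qquad \frac1N\sum_i|\nabla R_i-\nabla\bar R|^2\le\kappa_R^2.$$

**Assumption 3.3 (Bounded Updates).** Along the run, $|g_{t,i}|\le G$ for some finite $G$.

**Theorem 3.4 (Convergence Below the Threshold).** *Let Assumptions 3.1–3.3 hold, and choose $B$ in one of these ways:*

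- *(a) $B=B_N/\Lambda$, for softmax;*
- *(b) $B=B_N-4M-3$, for softmax with $N\ge N_0(M,\Lambda)$;*
- *(c) $B=N/\Lambda$, for projected RPG.*

*If $\delta:=1-\Gamma/B-\eta L/2>0$, then every run satisfies*

$$\frac1T\sum_{t<T}|\nabla F(\theta_t)|^2\le(A+2)^2\Bigg[\underbrace{\frac{2(F^*-F(\theta_0))}{\eta\delta T}}_{\text{optimization term}}+\underbrace{\frac{\mathcal E_T^2}{\delta^2T}}_{\text{zero for exact runs}}\Bigg],$$

*where*

$$A=\frac{1+\beta_1}{1-\beta_1}\Big(1+\frac{\hat\alpha EG}{\varepsilon_A}\Big),\qquad \mathcal E_T=\|\zeta\|_T+\frac{2\sqrt N\kappa}{B\lambda\tau\bar\sigma}\|\xi\|_T.$$

The bound holds for each sample path, so reports and gradients may be correlated in any way. It applies to constant step sizes.

**Theorem 3.5 (Lock-In Above the Threshold).** *Let $W$ be monotone and $\kappa_R=\kappa$. Suppose that $\Gamma q_W(s)>s+2M$ for some $s>0$. Then there is $c_0>0$ with the following property. For every $L>0$, there are a dimension $d$ and bounded functions $F_i=R_i$ satisfying Assumptions 3.1–3.3 such that all exact runs from a nonempty open set of initial models obey*

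$$\liminf_{T\to\infty}\frac1T\sum_{t<T}|\nabla F(\theta_t)|^2\ge c_0.$$

Since $L$ can be arbitrarily small, this failure is not the usual overshoot of a large step. In the construction, each client in turn drags the model a long way down the global objective.

Now fix $N$, the rule and the hyperparameters. Call a gain *safe* if there is $L_0>0$ such that $\nabla F(\theta_t)\to0$ for every exact run satisfying Assumptions 3.1–3.3 with at most that gain and $L\le L_0$, in any dimension. Let $\Gamma_c$ be the supremum of the safe gains.

**Corollary 3.6 (Critical Gain).**

1. *For FGRPO with a fixed scale, $\Gamma_c=B_N$ for every $N\ge2$.*
2. *For FGRPO with an adaptive scale, $B_N/\Lambda\le\Gamma_c\le\inf_{s>0}(s+2M)/q(s)$. For all sufficiently large $N$, $|\Gamma_c-B_N|\le4M+3$.*
3. *With a fixed scale, projected RPG has $\Gamma_c=N$. Every monotone rule with $W(z)=u+Pz/N+o(|z|)$ has $\Gamma_c\le N$.*

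Part 1 does not depend on Adam's momentum parameters or on the annealing speed. Part 2 shows that the upper clip $\sigma_{\max}$, which enters $\Gamma$, is what protects a large federation. The lower clip and the volatility memory do not affect the leading terms. Part 3 enlarges the range of safe gains by a factor asymptotic to $N/\log N$, with no loss of sensitivity to small improvements.

## 4 Examples

### 4.1 Warm Starts

**Proposition 4.1.** *Consider exact FGRPO with a fixed scale under Assumptions 3.1–3.2, and suppose $\Gamma/N+\eta L/2<1$. If $F^*-F(\theta_0)$ is sufficiently small, then $F(\theta_t)\ge F(\theta_0)$ for all $t$. If Assumption 3.3 also holds, then $\nabla F(\theta_t)\to0$.*

### 4.2 Quadratic Clients

A logarithmic gain can cause failure even on very simple objectives. For $N\ge3$, let

$$\psi(s)=\frac{2\sinh s}{N-2+2\cosh s},\qquad Q_N=4\inf_{s>0}\frac s{\psi(s)}.$$

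Taking $s=\log(N\log N)$ gives $Q_N\le(4+o(1))\log N$. Taking $s=6.25$ gives $Q_{100}<30$.

Let $\mathbf n=(1,\dots,1)/\sqrt d$ and $c=\kappa\sqrt{N/2}$. Consider

$$F_i(\theta)=R_i(\theta)=-\frac\mu2|\theta|^2+c_i\langle\mathbf n,\theta\rangle,\qquad(c_1,\dots,c_N)=(c,-c,0,\dots,0).$$

These functions have heterogeneity exactly $\kappa$.

**Theorem 4.2.** *Let the scale and temperature be fixed, and let $\Gamma>Q_N$. For large $d$ and all small $\mu>0$, exact FGRPO started at the maximizer of $F_1$ oscillates forever. Specifically, $\langle\nabla F(\theta_t),\mathbf n\rangle$ is above $cY$ infinitely often and below $-cY$ infinitely often, where $Y>0$ does not depend on $\mu$.*

The superlevel sets of $F$ are compact here, so Assumption 3.3 is automatic in Proposition 4.1. For $Q_N<\Gamma<N$ and small $\mu$, the same instance therefore converges from every start near the optimum and oscillates from the first client's optimum.

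### 4.3 Binary Rewards

The instances of Theorem 3.5 can be realized by GRPO itself. Divide the $F_i$, all volatility levels and $\varepsilon$ by a large constant, and multiply $\hat\alpha$ by that constant. The trajectory, $\Gamma$ and $\eta L$ are unchanged. After a shift, each $F_i$ takes values in $[1/4,3/4]$.

Give client $i$ one prompt with two one-token answers, and let the correct answer have probability $F_i(\theta)$. Use groups of size two and no KL penalty. A tied group contributes zero, and a mixed group has advantages $\pm1$. The expected on-policy GRPO gradient is then

$$2F_i(1-F_i)\cdot\frac12\Big(\frac{\nabla F_i}{F_i}+\frac{\nabla F_i}{1-F_i}\Big)=\nabla F_i.$$

## 5 Brief Literature Survey

**Adaptive aggregation.** The closest work is FGRPO [2], whose server follows adaptive federated optimization [11]. Fed-GRPO [3] weights clients by reward dispersion and proves convergence to a neighborhood for a time-varying objective. Loss-based client selection also leads to bounds with a persistent bias [12].

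Changes in loss drive automated curricula [13], dynamic weight averaging [14] and SoftAdapt [15]. Oscillating allocations have been observed for a loss-difference curriculum [16]. We know of no exact global threshold for these rules. Theorem 3.4 also covers the basic SoftAdapt rule, by taking $R_i=-F_i$, $\lambda=1$ and a fixed scale.

**Feedback and phase transitions.** Our convergence proof is a small-gain argument in the tradition of Zames [17]; see [18] for control methods in optimization. Gao and Pavel [19] and Nair [5] bound the Lipschitz constant of softmax, and Wang [6] obtains spectral thresholds for logit fixed points. We can go beyond the constant $1/2$ because the baseline removes constant offsets, so only the gain measured from the uniform vector matters. Extremal softmax coordinates on centered balls are studied in [20].

The constant $B_N$ is known from Potts dynamics [8, 9], and its formula appears as Eq. (2) of [9]. Song et al. [21] obtain a threshold of similar variational form in a mean-field closure of asynchronous GRPO. The condition $\beta_1^4\le\beta_2$ is the discrete counterpart of a condition in Barakat and Bianchi's analysis of continuous-time Adam [22]. The mechanism behind Theorem 4.2 is a classical relaxation oscillation.

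## 6 Conclusion

Weighting clients by their progress is globally safe up to the Potts spinodal, and can sustain itself forever beyond it. The gap between this threshold and local stability comes from softmax, and a projection closes it.

These are worst-case results. The counterexamples use outlying clients, exact runs, and a dimension large enough for Adam to take nearly its largest step. We do not claim that the experiments of [2] exhibit lock-in, and we have not optimized the noise term or the large constant $N_0$. Two exact constants remain open for a fixed scale. At a prescribed $L$, the critical gain lies between $(1-\eta L/2)B_N$ and $B_N$. For concave clients at fixed temperature, it lies between $B_N$ and $Q_N$.

## References

[1] Z. Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.

[2] P. Chen, S. Li, K. Wang, Y. Yuan, K. Han, J. Luo, F. Li. FGRPO: Federated GRPO with adaptive aggregation on non-IID data. arXiv:2606.03094, 2026.

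[3] P. Guo et al. Fed-GRPO: Reward-signal-driven federated group relative policy optimization. arXiv:2610.11502, 2026.

[4] Z. Wang et al. FedMOA: Federated GRPO for personalized reasoning LLMs under heterogeneous rewards. arXiv:2602.00453, 2026.

[5] P. Nair. Softmax is 1/2-Lipschitz: A tight bound across all $\ell_p$ norms. arXiv:2510.23012, 2025.

[6] T. Wang. Sharp spectral thresholds for logit fixed points. arXiv:2605.15651, 2026.

[7] D. Davis, B. Recht. What is the objective of reasoning with reinforcement learning? arXiv:2510.13651, 2025.

[8] P. Cuff, J. Ding, O. Louidor, E. Lubetzky, Y. Peres, A. Sly. Glauber dynamics for the mean-field Potts model. *J. Stat. Phys.*, 2012.

[9] A. Galanis, D. Štefankovič, E. Vigoda. Swendsen–Wang algorithm on the mean-field Potts model. arXiv:1502.06593, 2015.

[10] A. Martins, R. Astudillo. From softmax to sparsemax: A sparse model of attention and multi-label classification. ICML, 2016.

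[11] S. Reddi et al. Adaptive federated optimization. ICLR, 2021.

[12] Y. J. Cho, J. Wang, G. Joshi. Towards understanding biased client selection in federated learning. AISTATS, 2022.

[13] A. Graves et al. Automated curriculum learning for neural networks. ICML, 2017.

[14] S. Liu, E. Johns, A. Davison. End-to-end multi-task learning with attention. CVPR, 2019.

[15] A. Heydari, C. Thompson, A. Mehmood. SoftAdapt: Techniques for adaptive loss weighting of neural networks with multi-part loss functions. arXiv:1912.12355, 2019.

[16] S. Blad, M. Längkvist, A. Loutfi. Gradient-momentum coupling: A parameter-space proxy for learning progress. arXiv:2605.05856, 2026.

[17] G. Zames. On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Trans. Automat. Control*, 1966.

[18] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.

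[19] B. Gao, L. Pavel. On the properties of the softmax function with application in game theory and reinforcement learning. arXiv:1704.00805, 2017.

[20] R. Catellier, S. Vaiter, D. Garreau. On the robustness of text vectorizers. arXiv:2303.07203, 2023.

[21] J. Song et al. Scaling laws for collapse in asynchronous GRPO. arXiv:2607.01083, 2026.

[22] A. Barakat, P. Bianchi. Convergence and dynamical behavior of the ADAM algorithm for nonconvex stochastic optimization. *SIAM J. Optim.*, 2021.

# Appendix

## A Proof of Theorem 3.4

### A.1 Assumptions

Assumption 3.1 supplies the ascent inequality. Assumption 3.2 is used twice: $\kappa_R$ limits how much a step can separate the rewards, and $\kappa$ limits how much unequal weights can deflect the next step. Assumption 3.3 is needed only at the end, to pass from small steps to small gradients.

### A.2 Proof Details

Lemmas A.1–A.4 bound the response of the weights to the gains $x_t$. Lemma A.5 shows that Adam's steps align with its inputs when summed over time. The main proof combines these facts.

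#### A.2.1 Auxiliary Lemmas

**Lemma A.1 (Sharp Softmax Gain).** *For all $z\in\mathbb R^N$,*

$$|\operatorname{softmax}(z)-u|\le|Pz|/B_N,$$

*and the constant is best possible. With $s_0=\log(N\log N)$, we have $s_0\le B_N\le s_0+1+o(1)$ for large $N$.*

*Proof.* Write $\omega=\operatorname{softmax}(z)$. Fix $\varrho>0$, and maximize $S=\sum_i\omega_i^2=|\omega-u|^2+1/N$ over the compact set $\{\sum_iz_i=0,\ |z|=\varrho\}$. Since $\partial S/\partial z_i=2\omega_i(\omega_i-S)$, a maximizer satisfies

$$\omega_i(\omega_i-S)=az_i+a'$$

for some multipliers $a,a'$. Summing over $i$ gives $a'=0$. Multiplying by $z_i$ and summing gives

$$a\varrho^2=\tfrac12\sum_{i,j}\omega_i\omega_j(\omega_i-\omega_j)(z_i-z_j)>0.$$

Because $z_i-\log\omega_i$ is constant in $i$, the strictly convex function $v\mapsto v^2-Sv-a\log v$ has the same value at every $\omega_i$. Hence $z$ takes exactly two values. Suppose $k$ coordinates exceed the rest by $s>0$. Then $\omega-u$ is parallel to $z$, and

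$$\frac{|\omega-u|}{|z|}=\frac{e^s-1}{s(ke^s+N-k)}\le\frac{q(s)}s\le\frac1{B_N}.$$

The vectors $se_1$ show that the constant cannot be improved.

For the asymptotics, evaluating $s/q(s)$ at $s_0$ gives the upper bound. For the lower bound there are three cases.

- If $s\ge s_0$, then $s/q(s)\ge s_0$.
- If $\frac12\log N\le s<s_0$, then $s/q(s)\ge s+Nse^{-s}\ge s+\frac12e^{s_0-s}\ge s_0$.
- If $s<\frac12\log N$, then $s/q(s)\ge Ne^{-s}\ge\sqrt N$, which exceeds $s_0$ for large $N$. ∎

**Lemma A.2 (Perturbed Logits).** *Let $\max_i|z_i'-z_i|\le M$, $\varrho=|Pz|$ and $\omega=\operatorname{softmax}(z')$. Then*

$$|\omega-u|\le\frac{e^{\varrho+2M}}N|Pz'|.\tag{1}$$

*If $N$ is large in terms of $M$, then also*

$$|\omega-u|\le\Big(\frac1{B_N}+\frac{4M+2}{B_N^2}\Big)\varrho+N^{-1/4}|Pz'|.\tag{2}$$

*Proof.* Shift both vectors by the same constant so that $z=Pz$. For $a\in[0,1]$, Jensen's inequality gives $\sum_je^{az_j}\ge N$, so

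$$\operatorname{softmax}(az')_i\le e^{az_i+2M}/N.\tag{3}$$

The Jacobian of softmax at an output $v$ is $\operatorname{diag}(v)-vv^\top$, which has norm at most $\max_iv_i$. Integrating along the segment from $0$ to $Pz'$ proves (1).

If $\varrho<B_N/2$, then (2) follows from (1), because $B_N\sim\log N$. If $\varrho>B_N$, it follows from $|\omega-u|\le1$.

In the remaining case, let $z_1$ be the largest coordinate. All other coordinates are at most $\varrho/\sqrt2$, so (3) gives $\omega_j\le N^{-1/4}$ for $j\ne1$ and large $N$. Also, $z_1$ exceeds the mean of the other coordinates by at most $\varrho N/(N-1)$. Put $s=\varrho N/(N-1)+2M$. Jensen's inequality gives

$$\omega_1\le\frac{e^s}{e^s+N-1}=\frac1N+\Big(1-\frac1N\Big)q(s)\le\frac1N+\frac{\varrho+2M}{B_N}.$$

Thus, for large $N$,

$$|\omega-u|\le|\omega|\le\omega_1+N^{-1/8}\le\frac{\varrho+2M+1}{B_N}.$$

Since $\varrho\ge B_N/2$, this implies (2). ∎

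**Lemma A.3 (Volatility Normalization).** *We have*

$$\Big|\frac{h_{t,i}}{\tau_t}-\frac{x_{t,i}}{\tau_t\bar\sigma}\Big|\le M,\qquad\|Ph\|_T\le\frac\Lambda{\bar\sigma}\|Px\|_T.$$

*Proof.* Both claims are immediate for a fixed scale, so let the scale be adaptive. If $\sigma_{t,i}=\sigma_{\max}$, the first difference is zero. Otherwise $\sigma_{t,i}\ge(1-\iota)|x_{t,i}|$, so $|h_{t,i}|\le1/(1-\iota)$. The first claim follows because $x_{t,i}/\bar\sigma$ lies between $0$ and $h_{t,i}$.

For the second claim, order two clients in round $t$ so that $\sigma_{t,i}\le\sigma_{t,j}$. Then

$$h_{t,i}-h_{t,j}=\frac{x_{t,i}-x_{t,j}+h_{t,i}(\sigma_{t,j}-\sigma_{t,i})}{\sigma_{t,j}+\varepsilon}.$$

If the volatilities differ, then $\sigma_{t,i}<\sigma_{\max}$. So in all cases

$$|h_{t,i}-h_{t,j}|\le\frac{|x_{t,i}-x_{t,j}|+|\sigma_{t,i}-\sigma_{t,j}|/(1-\iota)}{\sigma_{\min}+\varepsilon}.$$

Clipping is nonexpansive, so

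$$|\sigma_{t,i}-\sigma_{t,j}|\le\iota|\sigma_{t-1,i}-\sigma_{t-1,j}|+(1-\iota)|x_{t,i}-x_{t,j}|.$$

The initial volatilities agree, so Young's convolution inequality yields $\|\sigma_{\cdot,i}-\sigma_{\cdot,j}\|_T\le\|x_{\cdot,i}-x_{\cdot,j}\|_T$. Hence

$$\|h_{\cdot,i}-h_{\cdot,j}\|_T\le(\Lambda/\bar\sigma)\|x_{\cdot,i}-x_{\cdot,j}\|_T.$$

Square this and sum over pairs, using $|Pv|^2=\frac1{2N}\sum_{i,j}(v_i-v_j)^2$. ∎

**Lemma A.4 (Weight Response).** *In each case of Theorem 3.4,*

$$\|\omega-u\|_T\le\frac{\|Px\|_T}{B\tau\bar\sigma}.\tag{4}$$

*Proof.* Case (a) combines Lemmas A.1 and A.3. In case (c), nonexpansiveness of $\Pi$ gives $|W(z)-u|\le|Pz|/N$, and Lemma A.3 applies again.

In case (b), use (2) with $z=x_t/(\tau_t\bar\sigma)$ and $z'=h_t/\tau_t$. By Lemma A.3, the coefficient of $\|Px\|_T/(\tau\bar\sigma)$ is at most

$$\frac1{B_N}+\frac{4M+2}{B_N^2}+\Lambda N^{-1/4}\le\frac1{B_N}+\frac{4M+3}{B_N^2}\le\frac1{B_N-4M-3}$$

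for large $N$. ∎

**Lemma A.5 (Alignment of Adam).** *For every input sequence $p$,*

$$\sum_{t<T}\langle p_t,w_t\rangle\ge\|w\|_T^2/\eta.$$

*Under Assumption 3.3, also $\|p\|_T\le A\|w\|_T/\eta$.*

*Proof.* Work in one coordinate, with $y_t=w_t/\eta$ and $y_{-1}=0$. Since $m_t=(1+b_t)y_t$ and $(1-\beta_1)p_t=m_t-\beta_1m_{t-1}$,

$$(1-\beta_1)\sum_{t<T}p_ty_t=\sum_{t<T}(y_t^2-\beta_1y_ty_{t-1})+\sum_{t<T}(b_ty_t^2-\beta_1b_{t-1}y_ty_{t-1}).$$

The first sum is at least $(1-\beta_1)\sum_{t<T}y_t^2$. From $b_t\ge\sqrt{\beta_2}\,b_{t-1}$ we get

$$b_{t-1}|y_ty_{t-1}|\le\tfrac12\beta_2^{-1/4}\big(b_ty_t^2+b_{t-1}y_{t-1}^2\big).$$

The second sum is therefore nonnegative, because $\beta_1\beta_2^{-1/4}\le1$. Summing over coordinates proves the first claim.

For the second claim, note that $\|p\|_T\le\frac{1+\beta_1}{1-\beta_1}\|m\|_T$ and that each coordinate of $b_t$ is at most $\hat\alpha EG/\varepsilon_A$. ∎

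#### A.2.2 Main Proof

**i) Bounding the feedback.** The baseline recursion gives

$$x_0=0,\qquad x_{t+1}=(1-\lambda)x_t+r_{t+1}-r_t.\tag{5}$$

By Assumption 3.2, the map $\theta\mapsto P(R_i(\theta))_i$ is $\sqrt N\kappa_R$-Lipschitz. Young's convolution inequality gives

$$\|Px\|_T\le\big(\sqrt N\kappa_R\|w\|_T+2\|\xi\|_T\big)/\lambda.$$

Let $a_t=p_t-\nabla F(\theta_t)$. We have

$$\sum_i\omega_{t,i}\nabla F_i-\nabla F=\sum_i\big(\omega_{t,i}-\tfrac1N\big)(\nabla F_i-\nabla F),$$

so $|a_t|\le\sqrt N\kappa|\omega_t-u|+\zeta_t$ by Cauchy–Schwarz. With (4), this yields

$$\|a\|_T\le\frac\Gamma{B\eta}\|w\|_T+\mathcal E_T.\tag{6}$$

**ii) Global ascent inequality.** Smoothness, Lemma A.5 and (6) give

$$F(\theta_T)-F(\theta_0)\ge\sum_{t<T}\langle p_t-a_t,w_t\rangle-\frac L2\|w\|_T^2\ge\frac\delta\eta\|w\|_T^2-\mathcal E_T\|w\|_T.\tag{7}$$

Using $\mathcal E_T\|w\|_T\le\frac\delta{2\eta}\|w\|_T^2+\frac\eta{2\delta}\mathcal E_T^2$, we obtain

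$$\frac{\|w\|_T}\eta\le Z:=\Big(\frac{2(F^*-F(\theta_0))}{\eta\delta}+\frac{\mathcal E_T^2}{\delta^2}\Big)^{1/2}.$$

**iii) From steps to gradients.** Since $\Gamma<B$ and $\mathcal E_T\le Z$,

$$\Big(\sum_{t<T}|\nabla F(\theta_t)|^2\Big)^{1/2}\le\|p\|_T+\|a\|_T\le(A+2)Z.$$

Squaring and dividing by $T$ proves the theorem. ∎

## B Proofs of Theorem 3.5 and Corollary 3.6

### B.1 Proof of Theorem 3.5

**i) Constants.** Write $\bar q=q_W(s)\in(0,1]$. Monotonicity gives

$$z_k-z_j\ge s\ \text{ for all }j\ne k\quad\Longrightarrow\quad W_k(z)-\tfrac1N\ge\big(1-\tfrac1N\big)\bar q.\tag{8}$$

Choose $\chi\in(0,1)$ with $\chi^4\Gamma\bar q>s+2M$. In this proof, set

$$c=\frac{\kappa N}{\sqrt{N-1}},\qquad c'=\Big(1-\frac1N\Big)c,\qquad p_*=\chi c'\bar q,\qquad\nu=(1-\chi)c'\bar q,$$

$$U=p_*+c,\qquad G=U+c,\qquad v=\chi^2\eta p_*,\qquad X=(s+2M)\tau\bar\sigma/\chi.$$

Since $cc'=N\kappa^2$, we have $cv/\lambda=\chi^3\Gamma\bar q\,\tau\bar\sigma>X$. We can therefore choose $n_0\ge1$ with

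$$\big(1-(1-\lambda)^{n_0}\big)\frac{cv}\lambda-(1-\lambda)^{n_0}\frac{c\eta G}\lambda\ge X.\tag{9}$$

Choose $t_0$ so that $1-\beta_1^{t+1}\ge\chi$ and $\tau_t\le\tau/\chi$ for $t\ge t_0$. Choose $d$ so that $1+\hat\alpha G/(\varepsilon_A\sqrt d)\le1/\chi$. None of these choices depends on $L$. Finally, let

$$K=3U/\nu-1\ge2,\qquad\ell\ge\max\{(U+\nu)/L,\ (t_0+n_0)\eta G\}.$$

**ii) The instance.** With $\mathbf n=(1,\dots,1)/\sqrt d$ and $y=\langle\mathbf n,\theta\rangle$, put $F_i=R_i=f(y)+\rho_i(y)$. Tile the real line by blocks, labeled cyclically by the clients. Block $k$ has five consecutive pieces.

| Piece | Length | $f'$ | $\rho'$ |
|---|---|---|---|
| I | $\ell$ | $U$ | linear from $c(e_{k-1}-u)$ to $c(e_k-u)$ |
| II | $\ell$ | $U$ | $c(e_k-u)$ |
| III | $\ell$ | linear from $U$ to $-\nu$ | $c(e_k-u)$ |
| IV | $K\ell$ | $-\nu$ | $c(e_k-u)$ |
| V | $\ell$ | linear from $-\nu$ to $U$ | $c(e_k-u)$ |

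The integral of $f'$ over one block is $(3U-\nu-K\nu)\ell=0$. The integral of $\rho'$ over $N$ blocks is zero by symmetry. Hence the $F_i$ are periodic in $y$ and bounded.

They are $L$-smooth by the choice of $\ell$, and $|\nabla F_i|\le G$. Taking $\rho(0)=0$ gives $\sum_i\rho_i=0$, so $F=f(y)$. Assumption 3.2 holds because $|\rho'|^2\le c^2(1-1/N)=N\kappa^2$.

All gradients are multiples of $\mathbf n$, so all coordinates of Adam's state agree. Identify $p_t$ and $m_t$ with their components along $\mathbf n$. By the choice of $d$,

$$p_t=f'(y_t)+\langle\omega_t,\rho'(y_t)\rangle,\qquad y_{t+1}-y_t=\eta\vartheta_tm_t,\qquad\vartheta_t\in[\chi,1].$$

Every step has length at most $\eta G$. Since $|\rho_k'-\rho_j'|\le c$, recursion (5) gives $|x_{t,k}-x_{t,j}|\le c\eta G/\lambda$ in all rounds.

**iii) The model never stops.** Start with $y_0$ in the interior of a piece I. We prove by induction that $p_t\ge p_*$ for every $t$.

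Assume this holds before round $t$. Then all earlier steps are positive, and those taken from round $t_0$ onward are at least $v$. If $y_t$ lies in a piece I or II, then $p_t\ge U-c=p_*$, whatever the weights.

Otherwise $y_t$ lies in pieces III–V of some block $k$, and the run has crossed piece II of that block. By the choice of $\ell$, we have $t\ge t_0+n_0$, and $y_{t-n_0},\dots,y_t$ all lie in pieces II–V of the block. In each of the last $n_0$ steps, (5) multiplied $x_{\cdot,k}-x_{\cdot,j}$ by $1-\lambda$ and added at least $cv$, for every $j\ne k$. By (9), $x_{t,k}-x_{t,j}\ge X$. Lemma A.3 then gives

$$\frac{h_{t,k}-h_{t,j}}{\tau_t}\ge\frac X{\tau_t\bar\sigma}-2M\ge s.$$

By (8),

$$p_t\ge-\nu+c\big(\omega_{t,k}-\tfrac1N\big)\ge-\nu+c'\bar q=p_*.$$

This completes the induction.

**iv) Counting rounds.** From round $t_0$ onward, every step lies in $[v,\eta G]$. Each block then takes at most $(K+5)\ell/v$ rounds. At least $K\ell/(2\eta G)$ of them are spent in piece IV, where $|\nabla F|=\nu$. The theorem follows with

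$$c_0=\frac{\nu^2Kv}{2\eta G(K+5)}.\qquad∎$$

### B.2 Proof of Corollary 3.6

By Theorem 3.4, every gain below $B$ is safe, since $\sum_t|\nabla F(\theta_t)|^2<\infty$ for exact runs with small $L$. By Theorem 3.5, $\Gamma_c\le(s+2M)/q_W(s)$ whenever $q_W(s)>0$. This proves part 1 and the first claim of part 2.

For large $N$, Theorem 3.4(b) gives $\Gamma_c\ge B_N-4M-3$. Taking $s=s_0$ from Lemma A.1 gives

$$\Gamma_c\le s_0+2M+1+o(1)\le B_N+2M+2.$$

In part 3, the expansion of $W$ gives $q_W(s)=s/N+o(s)$. Letting $s\to0$ shows that $\Gamma_c\le N$. Theorem 3.4(c) gives equality for projected RPG. ∎

## C Proofs for Section 4

### C.1 Proof of Proposition 4.1

Choose $\varrho>0$ such that $B=Ne^{-\varrho}$ still gives $\delta>0$. Put $D=F^*-F(\theta_0)$, and assume

$$\frac{\sqrt N\kappa_R}\lambda\sqrt{\eta D/\delta}\le\varrho\tau\bar\sigma.$$

We show by induction that $|Px_t|\le\varrho\tau\bar\sigma$. This holds at $t=0$. If it holds for all $t<T$, then (1) with $M=0$ gives (4) at horizon $T$. Inequality (7) now reads

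$$D\ge F(\theta_T)-F(\theta_0)\ge\frac\delta\eta\|w\|_T^2.$$

Thus every step before round $T$ has length at most $\sqrt{\eta D/\delta}$, and (5) gives $|Px_T|\le\varrho\tau\bar\sigma$.

So (4) and the last display hold for all $T$. The display gives the first claim, and step iii) of Appendix A.2.2 gives the second. ∎

### C.2 Proof of Theorem 4.2

**i) Reduction.** The run stays on the line spanned by $\mathbf n$. Put

$$y_t=\frac{\mu\langle\mathbf n,\theta_t\rangle}c,\qquad z_t=\frac{x_{t,1}-x_{t,3}}{\tau\bar\sigma},\qquad J=\frac\Gamma2,$$

and measure $p_t$ and $m_t$ in units of $c\,\mathbf n$. Up to a common shift, the logits are $(z_t,-z_t,0,\dots,0)$. Hence $y_0=1$, $z_0=m_{-1}=0$, and

$$p_t=\psi(z_t)-y_t,\qquad m_t=\beta_1m_{t-1}+(1-\beta_1)p_t,$$

$$y_{t+1}=y_t+\eta\mu\vartheta_tm_t,\qquad z_{t+1}=(1-\lambda)z_t+\lambda J\vartheta_tm_t,$$

where $\vartheta_t=1/(1+b_t)$. The function $\psi$ is odd and increasing, and $|\psi|<1$. Every statement below therefore has a mirror image with the signs reversed.

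Since $\Gamma>Q_N$, there are $s,\gamma>0$ with $s/J<\gamma<\psi(s)/2$. Let $Y=\psi(s)-\gamma\in(\gamma,1)$. Choose $\chi<1$ and $\gamma'\in(0,\gamma)$ with $\chi J\gamma'>s$. Take $d$ large enough that $1+4\hat\alpha c/(\varepsilon_A\sqrt d)\le1/\chi$. As long as $|y|\le3$, we have

$$|p|\le4,\qquad|m|\le4,\qquad|z|\le4J,\qquad\vartheta\in[\chi,1].$$

Under these bounds there is $n_0$, independent of $\mu$, such that

$$p\ge\gamma\text{ in the }n_0\text{ rounds ending at }t\quad\Longrightarrow\quad m_t\ge\gamma'\ \text{ and }\ z_{t+1}\ge s.\tag{10}$$

Indeed, after $k$ such rounds $m\ge\gamma-5\beta_1^k$, which is at least $\gamma'$ for large $k$. From then on $z_{t+1}\ge(1-\lambda)z_t+\lambda\chi J\gamma'$. So $z$ passes $s$ within a bounded number of rounds and stays above it.

Take $\mu$ small enough that $\eta\mu(12/\lambda+4n_0)\le Y-\gamma$.

**ii) Boundedness.** Suppose $T$ is the first round with $|y_T|>3$, say $y_T>3$. Earlier steps are at most $4\eta\mu\le1/n_0$. Thus $T\ge n_0$, and $y\ge2$ in the $n_0$ preceding rounds. In those rounds $p\le-1\le-\gamma$, so the mirror image of (10) gives $m_{T-1}<0$. Then $y_T<y_{T-1}\le3$, a contradiction. The bounds in i) therefore hold forever.

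**iii) Turning around.** Suppose $y_{t_1}\le-Y$. Let $t_2\ge t_1$ be the first round with $m_{t_2-1}\ge0$ and $z_{t_2}\ge0$, or $\infty$ if there is none.

If $t_1\le t$ and $t+1<t_2$, then $m_t<0$ or $z_{t+1}<0$. In both cases $z_{t+1}^+\le(1-\lambda)z_t^+$, so $\sum_{t_1\le t<t_2}z_t^+\le4J/\lambda$. Summing the recursions gives, for finite $t\in[t_1,t_2]$,

$$y_t-y_{t_1}=\frac{\eta\mu}{\lambda J}\Big(z_t-z_{t_1}+\lambda\sum_{t_1\le k<t}z_k\Big)\le\frac{12\eta\mu}\lambda.\tag{11}$$

Suppose $t_2=\infty$. Since $y$ and $z$ are bounded, the identity in (11) shows that the partial sums of $z$ are bounded. The positive parts are summable, so $\sum|z_t|<\infty$ and $z_t\to0$. Also $y_t\le-\gamma$ for all $t\ge t_1$. Hence $\liminf p_t\ge\gamma$ and $\liminf m_t\ge\gamma$, which forces $y_t\to\infty$. This is impossible, so $t_2$ is finite.

**iv) Crossing the optimum.** By (11) and the choice of $\mu$, we have $y_t\le-\gamma$ for $t_2\le t\le t_2+n_0$. Induction from $m_{t_2-1}\ge0$ and $z_{t_2}\ge0$ shows that $m$ and $z$ stay nonnegative, and $p\ge\gamma$, throughout these rounds.

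Now (10) gives $z\ge s$. As long as $y\le Y$, this implies $p\ge\psi(s)-Y=\gamma$, so (10) applies again in the next round. Thus $y$ increases by at least $\eta\mu\chi\gamma'$ per round until it exceeds $Y$.

Every visit to $y\le-Y$ is therefore followed by a visit to $y>Y$, and the mirror statement also holds. Since $y_0=1>Y$ and $\nabla F(\theta_t)=-c\,y_t\mathbf n$, the theorem follows. ∎
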